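# The grey wolf optimizer searches a random orthant: sign distribution and an exponential lower bound without the stagnation assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the grey wolf optimizer (GWO) with moving leaders and proves that it needs exponentially many evaluations to approach an optimum far from the origin. The $N$ agents start uniformly in $[-1,1]^D$ and run for $T$ iterations without projection onto the box. The only assumption on the objective is that points as good as an initial point have norm $O(\sqrt D)$. Firstly, the sampling distribution is analyzed when the changes of leader are prescribed in advance. Then, this restriction is removed, and the signs of every leader are shown to nearly match one of $(NT)^{O(1)}$ random sign vectors that do not depend on the objective. Finally, it follows that for $NT=e^{o(D)}$ and any optimum $\mathbf z\in[-1,1]^D$, the output gets only half of the signs of $\mathbf z$ right, up to $o(D)$, and lies at squared distance at least $\frac12\|\mathbf z\|^2-o(D)$ from it. In contrast, a smooth strongly convex objective with optimum at the origin is solved in polynomial time.

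## 1. Introduction

Swarm-based meta-heuristic algorithms, of which particle swarm optimization (PSO) [1] is the best known, move a population of agents at random around the best points found so far. Their analysis is difficult because those points depend on the objective and on the whole past of the run. Much of the theory therefore adopts the stagnation assumption, which freezes the best points, or assumes that their moments converge [2]. Studies without such assumptions have found that PSO can stop at non-optimal points [3,4].

The grey wolf optimizer (GWO) of Mirjalili, Mirjalili and Lewis [5] is a widely used algorithm of this class. Every agent is resampled around the mean of three leaders, with a step parameter that decreases linearly to zero. Its performance depends strongly on where the optimum lies. Niu et al. [6] observed that it deteriorates as the optimum moves away from the origin. Kůdela [7] shifted thirteen benchmark functions by a tenth of their range, and found that the error grew by a factor of about $9\times10^5$ in geometric mean. A component-based critique of the algorithm is given in [8].

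On the theoretical side, the closest work is that of Wang and Shi. Under the stagnation assumption, they described the sampling distribution and its moments, proved order-1 and order-2 stability [9], and studied global convergence [10]. Other convergence arguments model the GWO as a homogeneous Markov chain, and Luo et al. [11] pointed out that these overlook the time-varying parameter. None of these results determines which optima the algorithm can find with a given budget when its leaders move.

In this paper we show that, in high dimension, the GWO can find only optima near the origin unless its budget is exponential. This holds for every objective satisfying a mild growth condition, even one designed to help the algorithm. Three facts are responsible.

1. Each complete renewal of the leaders adds variance that selection cannot cancel. Hence only a bounded number of renewals can occur before the step parameter is small.
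2. While one leader stays in place, the rest of the population forgets its past. Hence only a bounded number of samples matter during that time, however many are drawn.
3. Once the step parameter is small, almost no coordinate can change sign.

Counting the possible outcomes of selection is a known route to lower bounds [12]. In general their number is exponential in $T$, which gives bounds linear in $D$. The facts above leave only polynomially many essentially different outcomes for the signs, which gives a bound exponential in $D$. For comparison, the (1+1) evolution strategy halves its error on any shifted sphere function in $O(D)$ evaluations [13].

The paper is organized as follows. Section 2 describes the GWO. Section 3 analyzes it with prescribed changes of leader. Section 4 removes this restriction and states the main results, Theorems 1–3. Section 5 concludes. All proofs are in the Appendix.

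## 2. Description of GWO

Let $N\ge3$ be the number of agents, $T\ge2$ the number of iterations and $D$ the dimension, so that a run uses $NT$ evaluations of the objective $f$. The initial coordinates $x_{ij}(1)$ are independent and uniform on $[-1,1]$. Any other centred cube reduces to this one by scaling. Given the leaders $\mathbf p_1(t),\mathbf p_2(t),\mathbf p_3(t)$, the agents are updated by

$$x_{ij}(t+1)=\frac13\sum_{k=1}^3\Big(p_{kj}(t)+A_{kj}\,\big|C_{kj}p_{kj}(t)-x_{ij}(t)\big|\Big),\qquad a(t)=2\Big(1-\frac tT\Big).\tag{2.1}$$

Here $A_{kj}\sim U[-a(t),a(t)]$ and $C_{kj}\sim U[0,2]$ are drawn independently for every $i,j,k,t$.

The first leaders are the three best initial agents. Two rules for updating them are in use, and all our results hold for both. In the first, the leaders are the three best points found so far. In the second, used in [9], the new agents are examined in turn, and each overwrites the best leader that it beats, if any. The output is $\mathbf p_1(T)$.

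We write $\|\cdot\|$ for the Euclidean norm.

**Definition 1**: A measurable objective $f:\mathbb R^D\to\mathbb R\cup\{+\infty\}$ is *$R$-confining* if $\|\mathbf x\|\le R\sqrt D$ whenever $f(\mathbf x)\le f(\mathbf x')$ for some $\mathbf x'\in[-1,1]^D$.

On such an objective every leader has norm at most $R\sqrt D$. The shifted sphere $\|\mathbf x-\mathbf z\|^2$ with $\mathbf z\in[-1,1]^D$ is 3-confining. Any real-valued objective on the cube becomes 1-confining when it is given the value $+\infty$ outside.

## 3. Sampling distribution of the leaders with a prescribed history

### 3.1 Preliminaries

As noted in [9], the absolute value in (2.1) has no effect on the distribution. Indeed, multiplying $A_{kj}$ by the sign of $C_{kj}p_{kj}-x_{ij}$ preserves the joint law of the parameters. We therefore realize the GWO, in each coordinate, by

$$x_i(t+1)=m(t)+\frac13\sum_{k=1}^3A_k\big(C_kp_k(t)-x_i(t)\big),\qquad m(t)=\frac13\sum_{k=1}^3p_k(t).\tag{3.1}$$

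The initial positions and the parameters in (3.1) are called the *random numbers*.

**Definition 2**: A *node* is a pair $v=(i,t)$. It is *born* at time $t$ and has value $x_v=x_i(t)$. A *history* assigns to each time $t$ an ordered triple of distinct nodes, the leaders at time $t$, each of which is born at time $t$ or was a leader at time $t-1$.

A history and the random numbers determine all positions through (3.1), with no reference to an objective. The stagnation assumption corresponds to a constant history. In this section an arbitrary history is fixed. The coordinates are then independent and identically distributed, so we study one of them.

The *state* $X(t)$ is the vector of values of the nodes that are born at time $t$ or are leaders at time $t$. The *innovation* of $v=(i,t)$ is $y_v=x_v-m(t-1)$, with $y_v=x_v$ for $t=1$. By induction,

$$x_u=\sum_v\mu(v,u)\,y_v\tag{3.2}$$

with deterministic weights $\mu(v,u)\in[0,1]$. The weight vanishes unless $v=u$ or $v$ is a leader before $u$ is born. Given the past, the innovations born at one time are independent and centred. Hence all innovations are orthogonal. As in the variance calculation of [9],

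$$\mathbb E\big[y_{(i,t+1)}^2\mid\text{past}\big]=\frac{a(t)^2}{9}\Big(\frac49\sum_kp_k(t)^2-2m(t)x_i(t)+x_i(t)^2\Big)\ge\frac{a(t)^2m(t)^2}{27}.\tag{3.3}$$

**Definition 3**: The first *epoch* starts at time 1. If an epoch starts at time $s$, the next starts at the first time when none of the leaders of time $s$ is still a leader. In each epoch we fix a node that is a leader throughout it, called its *anchor*.

**Definition 4**: An *observation* consists of a history, a time $\tau$ and a probability vector $w\in\mathbb R^3$. Its value is $W=w\cdot p(\tau)=\sum_kw_kp_k(\tau)$. Its *depth* is the number of the epoch containing $\tau$.

Substituting $x=m+y$ backwards in time gives, for every $s\le\tau$,

$$W=\sum_v\mu_vy_v=w(s)\cdot p(s)+\sum_{v\text{ born in }(s,\tau]}\mu_vy_v,\tag{3.4}$$

where the weights $\mu_v\in[0,1]$ and the probability vectors $w(s)$ are deterministic.

Finally, put $\alpha_0=1/2000$. For $0<\alpha\le\alpha_0$, let $t_\alpha$ be the first $t\le T$ with $a(t-1)\le\alpha$, or $T$ if there is none. Consecutive positive values of $a$ differ by a factor of at most 2, so

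$$t_\alpha\ge2,\qquad a(t_\alpha-1)\ge\alpha/2.\tag{3.5}$$

No constant below depends on $N$, $T$, $D$ or the history.

### 3.2 Second moments and the influence of a single sample

**Proposition 3.1**

(a) Every node $v$ born at time $t+1\ge2$ satisfies $\mathbb Ey_v^2\ge a(t)^2/243$.

(b) An observation of depth $n$ satisfies $\mathbb EW^2\ge(n-1)\,a(\tau-1)^2/2187$.

(c) Every node born in the first $n$ epochs satisfies $\mathbb Ex_v^2+\mathbb Ey_v^2=O_n(1)$.

Thus the second moment stays bounded within an epoch, however long it is, but every new epoch contributes to it.

Given an observation, let $G_v$ be the change in $W$ caused by adding 1 to $x_v$ at its birth. The *influence* of $v$ is $L_v=(\mathbb EG_v^2)^{1/2}$.

**Proposition 3.2**

Every observation of depth at most $n$ satisfies $\sum_vL_v^{1/10}=O_n(1)$.

Two of the leaders may change at every iteration of an epoch. Even so, only a bounded number of the $NT$ samples have an appreciable influence on $W$.

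### 3.3 Signs in the late stage

The next statement is deterministic. It holds for every starting state $X(s)$ and all values of the parameters.

**Proposition 3.3**

(a) Let $a(s)\le\alpha_0$. Suppose that the entries of $X(s)$ are nonzero, have the same sign, and have absolute value at least $\frac34\|X(s)\|_\infty$. Then for all $t\ge s$ the entries of $X(t)$ have that sign, and have absolute value at least $\frac12\|X(t)\|_\infty$.

(b) For every $\eta>0$ there is $\alpha\in(0,\alpha_0]$ with the following property. If $s\le\tau$, $a(s)\le\alpha$ and $|w(s)\cdot p(s)|>\eta\|X(s)\|_\infty$, then $W$ has the sign of $w(s)\cdot p(s)$.

To apply part (b) we need to know that an observation is rarely close to zero.

**Proposition 3.4**

For all $B,\varepsilon>0$ there is $\eta>0$ such that every observation with $\mathbb EW^2\le B$ satisfies $\mathbb P(|W|\le\eta)\le\varepsilon$.

It is essential here that $\eta$ does not depend on the depth or on $a(\tau)$.

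## 4. Sampling distribution of the leaders without a prescribed history

In an actual run the history is chosen by the objective and depends on the random numbers. We therefore prove statements that hold for all histories at once.

A history is *$R$-bounded*, for given random numbers, if $\|\mathbf p_k(t)\|\le R\sqrt D$ for all $k,t$. We always take $R\ge1$. The history of a run on an $R$-confining objective is $R$-bounded. An observation now has a vector value $\mathbf W=(W_1,\dots,W_D)$, while $\mathbb EW^2$ still denotes the deterministic number computed in section 3.

An event is called *overwhelming* if it has probability at least $1-(NT)^re^{-D/r}$, where $r$ depends only on the constants fixed in the statement.

### 4.1 Approximation of the leaders by a short list

The first proposition passes from the bound on the leaders to the other agents. We write $X_j(t)$ for the state of coordinate $j$.

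**Proposition 4.1**

(a) If a history is $R$-bounded and $a(t-1)\le\alpha_0$, then $\sum_j\|X_j(t)\|_\infty^2\le(62R)^2D$.

(b) Fix $K\ge1$. The following event is overwhelming: for every $R$-bounded history and every node $v$, we have $|y_{vj}|\le2K^2$ for all but $O(R^2D/K^2)$ coordinates $j$.

**Proposition 4.2**

Fix $n,R,\varepsilon$. There are a constant $r$ and a list of at most $(NT)^r$ random vectors $\mathbf Z$, which are functions of the random numbers alone. The coordinates of each $\mathbf Z$ are independent, identically distributed, symmetric about 0 and bounded by $r$. Each observation of depth at most $n$ is assigned, deterministically, a member $\mathbf Z$ of the list such that:

(a) $\mathbb E(W_j-Z_j)^2\le\varepsilon^2$;

(b) on an overwhelming event, every such observation with $R$-bounded history satisfies $|W_j-Z_j|\le\varepsilon$ for all but $\varepsilon D$ coordinates.

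There are exponentially many histories in $T$, but the list has polynomial length. A first consequence is that selection cannot hide the growth of the second moment.

**Corollary 4.3**

Fix $n,R$. On an overwhelming event, every observation of depth at most $n$ with $R$-bounded history satisfies $\mathbb EW^2\le(R+4)^2$.

### 4.2 Sign distribution of the leaders

Corollary 4.3 and Proposition 3.1 bound the number of epochs before time $t_\alpha$. Proposition 4.2 describes the leaders up to that time, and Propositions 3.3 and 3.4 freeze their signs afterwards. This gives the core conclusion of the paper.

**Theorem 1**

Fix $R\ge1$ and $\varepsilon>0$. There are a constant $r$ and a list of at most $(NT)^r$ random vectors $\boldsymbol\sigma$, each uniformly distributed on $\{-1,1\}^D$ and defined without reference to an objective, with the following property. With probability at least $1-(NT)^re^{-D/r}$, for every $R$-bounded history and all $k,t$, some $\boldsymbol\sigma$ in the list satisfies

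$$\sigma_j\,p_{kj}(t)>0\quad\text{for all but }\varepsilon D\text{ coordinates }j.\tag{4.1}$$

Thus, up to $\varepsilon D$ coordinates, the objective can only choose among polynomially many random orthants. This remains true for any rule of selecting leaders that keeps them bounded, even a rule that knows the future random numbers.

### 4.3 Convergence analysis of GWO without the stagnation assumption

**Theorem 2**

For all $R\ge1$ and $\varepsilon>0$ there is $c>0$ with the following property. Let $f$ be $R$-confining, let $\mathbf z\in[-1,1]^D$, and let $NT\le e^{cD}$. With probability at least $1-e^{-cD}$, every leader $\mathbf p$ of the run, and in particular the output, satisfies

$$\Big|\#\{j:p_jz_j>0\}-\tfrac12\#\{j:z_j\ne0\}\Big|\le\varepsilon D,\qquad\|\mathbf p-\mathbf z\|^2\ge\tfrac12\|\mathbf z\|^2-\varepsilon D.\tag{4.2}$$

Take $\mathbf z$ to be a minimizer, with $\|\mathbf z\|^2$ of order $D$ as for a typical point of the cube. Then the GWO finds its signs no better than coin tossing. On the shifted sphere, no subexponential budget brings the objective below $(\frac12-o(1))f(\mathbf 0)$. Subexponentially many restarts do not help, because the exceptional probability is exponentially small.

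The exponential order of the budget is optimal. For $0<\delta<1$, a uniform point of the cube is within $\delta$ of $\mathbf z$ in every coordinate with probability at least $(\delta/2)^D$. On the shifted sphere, $N\ge D(2/\delta)^D$ initial agents therefore give error at most $\delta^2D$ with probability at least $1-e^{-D}$.

The origin escapes the obstruction because it lies in every closed orthant. Consider differentiable objectives with

$$f(\mathbf0)=\min f=0,\qquad\|\mathbf y\|^2\le f(\mathbf x+\mathbf y)-f(\mathbf x)-\nabla f(\mathbf x)\cdot\mathbf y\le\kappa\|\mathbf y\|^2\quad\text{for all }\mathbf x,\mathbf y.\tag{4.3}$$

**Theorem 3**

There are absolute constants $c_1,c_2>0$ such that, for every $f$ satisfying (4.3) and all $N,T,D$,

$$\mathbb Ef(\mathbf p_1(T))\le c_1\kappa D\exp\Big(-\frac{c_2T}{\kappa^4D^{5/2}}\Big).\tag{4.4}$$

For $\mathbf z\in[-1,1]^D$, the translate $f(\cdot-\mathbf z)$ is $(1+2\sqrt\kappa)$-confining. Hence, for fixed $\kappa$, a translation alone changes the cost of the GWO from polynomial to exponential in $D$.

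**Remark 1**

Suppose that $f$ is finite on the cube and $+\infty$ outside it. Then the history is 1-bounded on every subset of the coordinates, and Theorem 1 applies to each fixed subset separately. Matching the signs of an optimum with $d$ nonzero coordinates then requires $e^{\Omega(d)}$ evaluations, whatever $D$ is.

**Remark 2**

As in [9], agents that leave the cube are not projected back onto it. Many implementations do project, which destroys the linearity of (3.1), and Theorems 1 and 2 do not cover that variant. The constant $c$ produced by the proof is very small, so Theorem 2 describes the growth of the cost with $D$ and gives no numerical prediction at, say, $D=30$.

## 5. Conclusion

We have analyzed the GWO with moving leaders and its standard decreasing step parameter. With a prescribed history, each renewal of the leaders adds variance, few samples have lasting influence, and signs freeze in the late stage. With a history chosen by a confining objective, these properties restrict the leaders to a short list of random orthants, up to a small fraction of the coordinates.

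Consequently, the preference of the GWO for the origin is not a feature of particular benchmarks. Every confining objective with an optimum at distance of order $\sqrt D$ from the origin requires exponentially many evaluations to approach that optimum, while centred smooth strongly convex objectives require polynomially many. The projected variant, and the limit $T\to\infty$ in fixed dimension, are not settled here.

## Appendix

We write $\|\cdot\|_{L^2}$ for the root mean square of a random variable, and $\bar A=(A_1+A_2+A_3)/3$. Note that $\mathbb E\bar A^2\le4/9$.

**A contraction lemma**

Consider either the scalar process of section 3, or its *response* to a node $v$. The response is the solution of (3.1) started from $x_v=1$, with all other nodes born no later than $v$ equal to 0, and it is considered from the birth of $v$ onwards. Put

$$P(t)=\max_k\mathbb Ep_k(t)^2,\quad M(t)=\mathbb Em(t)^2,\quad Y(t)=\max_i\mathbb Ey_{(i,t+1)}^2,\quad V=\max\Big(\frac P{100},\frac M{36},\frac Y{63}\Big),$$

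with $Y(T)=0$. In both cases $V\le1$ at the starting time. Let $\rho=0.997$.

**Lemma A**

(i) $V$ grows by a factor of at most 3 in one step, and by a factor of at most $10^4$ within one epoch.

(ii) If a leader with value identically 0 is retained during $[t,t']$, then $V$ is non-increasing there. If, in addition, some leader is replaced, and every leader of time $t$ that remains at time $t'$ is identically 0, then $V(t')\le\rho V(t)$.

*Proof.* In both processes the innovations are orthogonal. By (3.2), any product of two values, or of a value and an innovation, therefore has nonnegative expectation. Let primes denote time $t+1$. Applying (3.3) at time $t+1$ to an agent $x=m+y$ gives

$$Y'\le\frac49\Big(\frac49\sum_k\mathbb Ep_k'^2+M+Y-2\,\mathbb E[mm']\Big).\tag{A.1}$$

By scaling, assume $V(t)\le1$. A new leader has second moment at most $M+Y\le99$. So $P',M'\le100$ and $Y'\le104$, which gives the factor 3.

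Now suppose also that a leader $b$ with $\mathbb Eb^2\le0.01$ is retained. There are three cases.

*No new leader.* Then $P'=P$, $m'=m$ and $M\ge\frac19\sum_k\mathbb Ep_k^2$. Hence $Y'\le\frac49\big(\frac{200.01}3+63\big)<58$.

*One new leader.* Let $p$ be the other retained leader. Then $m'=(b+p+m+y)/3$ and $\mathbb E[mm']\ge\frac19\mathbb Ep^2+\frac13M$. Hence

$$Y'\le\frac4{81}\big(2\,\mathbb Ep^2+7M+13Y+0.04\big)<62.8,\qquad M'\le\frac{(0.1+10+6)^2+63}9<35.85.$$

*Two new leaders.* Then $m'=(b+2m+y+\tilde y)/3$ and $\mathbb E[mm']\ge\frac23M$. Hence

$$Y'\le\frac4{81}\big(5M+17Y+0.04\big)<62,\qquad M'\le\frac{12.1^2+126}9<31.$$

In every case $V'\le1$ and $Y'\le63\rho$. Every new leader has second moment at most $100\rho$, and $M'\le36\rho$ whenever there is a new leader. Iterating these bounds proves (ii). For the second part of (i), scale so that $V(t)=10^{-4}$. The anchor then has second moment at most $0.01$, so $V\le1$ until the epoch ends. □

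**Proof of Proposition 3.1**

(a) By (3.4) with $s=1$, the variable $m(t)$ is a convex combination of the three initial leaders plus orthogonal terms. So $\mathbb Em(t)^2\ge1/9$, and (3.3) applies.

(b) Let $s$ be the first time of one of the epochs $2,\dots,n$. Some leader $v$ of time $s$ has weight at least $1/3$ in $w(s)$, and hence $\mu_v\ge1/3$. The $n-1$ nodes obtained in this way are distinct and not initial. Now use $\mathbb EW^2=\sum_v\mu_v^2\,\mathbb Ey_v^2$ and (a).

(c) This follows from Lemma A(i). □

**Proof of Proposition 3.2**

Discard all times after $\tau$. Divide each epoch into *periods* by applying the rule of Definition 3 to the two leaders other than the anchor. Each period then has a *second anchor*, which is a leader throughout the period. Divide each period into *stages*, the maximal intervals on which the set of leaders is constant.

Let $v$ be a node that becomes a leader. It is born at the first time of a stage. Let $k$ be the number of later periods in its epoch, and $l$ the number of later stages in its period. For the response to $v$ we have $L_v^2\le P(\tau)\le100V(\tau)$.

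Suppose first that $v$ is neither the anchor of its epoch nor the second anchor of its period. Both anchors are born no later than $v$, so their responses are 0. By Lemma A(ii), $V$ is non-increasing until the epoch ends. It is multiplied by at most $\rho$ at each of the $l$ changes of stage, and again between the starts of any two consecutive later periods. Later epochs contribute a factor $O_n(1)$ by Lemma A(i). Hence $L_v^2=O_n(\rho^{k+l})$.

In the same way, $L_v^2=O_n(\rho^k)$ if $v$ is the second anchor, and $L_v^2=O_n(1)$ if $v$ is the anchor. In each epoch, a pair $(k,l)$ corresponds to at most one node of the first kind, and a number $k$ to at most one node of the second kind. Summing geometric series gives $\sum L_v^{1/10}=O_n(1)$ over the nodes that become leaders.

Now let $v=(i,t)$ never be a leader. If $t=\tau$, then $G_v=0$. Otherwise $G_v=-\bar A\,G_{(i,t+1)}$ with independent factors, so $L_v\le\frac23L_{(i,t+1)}$. Following each agent forward to its next leader node shows that these nodes multiply the sum by at most $\sum_{h\ge0}(2/3)^{h/10}$. □

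**Proof of Proposition 3.3**

Let $a(s)\le\alpha\le\alpha_0$. Put $s_0=s$, and let $s_{l+1}$ be the first time when all leaders of time $s_l$ are gone. Let $[x^-,x^+]$ be the range of the entries of $X(s_l)$, and put $\Delta_l=x^+-x^-$ and $S_l=\|X(s_l)\|_\infty$. Some leader $b$ of time $s_l$ is retained until time $s_{l+1}-1$, or until $T$ if $s_{l+1}$ does not exist.

We claim that every node born in $(s_l,s_{l+1}]$ has its value in

$$\Big[\frac{b+2x^-}3-18\alpha S_l,\ \frac{b+2x^+}3+18\alpha S_l\Big]\subset\big[x^--18\alpha S_l,\ x^++18\alpha S_l\big].\tag{A.2}$$

By induction, the current state has entries bounded by $2S_l$, so the next innovation is at most $6\alpha S_l$ in absolute value. The two leaders other than $b$ lie within $18\alpha S_l$ of $[x^-,x^+]$, which contributes at most $12\alpha S_l$ to the mean. This proves the claim. All entries of $X(s_{l+1})$ are born in $(s_l,s_{l+1}]$, so

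$$\Delta_{l+1}\le\tfrac23\Delta_l+36\alpha S_l.\tag{A.3}$$

(a) The hypothesis gives $\Delta_0\le S_0/4$. Suppose that $\Delta_l\le S_l/4$. By (A.2), up to time $s_{l+1}$ all entries keep their sign and have absolute values in $[0.741S_l,\,1.009S_l]$. By (A.3), $\Delta_{l+1}\le0.185S_l\le S_{l+1}/4$. Induction completes the proof.

(b) Let $X^0$ be the process started from $X(s)$ with all later innovations set to 0. In this process the observation has value $w(s)\cdot p(s)$. The range of $X^0(s_l)$ has length at most $2(2/3)^lS_0$ and contains all later values of $X^0$.

The difference $X-X^0$ starts from 0 and follows the same averaging rule, with the innovations of $X$. By the induction used for (A.2), its maximum norm grows by at most $18\alpha S_l$ between $s_l$ and $s_{l+1}$. Since $S_l\le2^lS_0$, we have $\|X-X^0\|_\infty\le18\alpha2^hS_0$ up to time $s_h$.

Choose $h$ with $2(2/3)^h\le\eta/20$, and then $\alpha$ with $18\alpha2^h\le\eta/20$. If $s_h$ does not exist or $\tau\le s_h$, then $|W-w(s)\cdot p(s)|\le\eta S_0/20$, which suffices. Otherwise every entry of $X(s_h)$ is within $\eta S_0/10<|w(s)\cdot p(s)|/10$ of $w(s)\cdot p(s)$, and (a) applies at time $s_h$. □

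**Proof of Proposition 3.4**

Call a family of random variables $\zeta$ *diffuse* if $\sup_\zeta\mathbb P(|\zeta|\le\eta)\to0$ as $\eta\to0$. Put $s=\min(\tau,t_{\alpha_0})$. By (3.4), $\mathbb E(w(s)\cdot p(s))^2\le B$. By (3.5) and Proposition 3.1(b), the time $s$ lies in the first $n$ epochs, where $n$ depends only on $B$.

*Step 1: smoothing.* Let $2\le t\le s$, let $p$ be a leader at time $t-1$, and let $\nu^2=\sum_i\lambda_i^2>0$. For every real $\zeta$ and every $\theta>0$,

$$\mathbb P\Big(\Big|\zeta+\sum_i\lambda_iy_{(i,t)}\Big|\le\eta\ \Big|\ \text{past}\Big)\le2\theta+\frac{30\,\eta}{\theta\nu\alpha_0|p|}.\tag{A.4}$$

Indeed, $\mathbb P(|Cp-x|\le\theta|p|)\le\theta$ for $C\sim U[0,2]$ and $p\neq0$. By Markov's inequality, with probability at least $1-2\theta$ the agents with $|Cp-x_i|>\theta|p|$ carry at least half of $\nu^2$. Given such values of the parameters $C$, the sum in (A.4) is a sum of independent uniform variables with variance at least $a(t-1)^2\theta^2p^2\nu^2/54$. A sum of independent uniform variables has density at most the reciprocal of its standard deviation [14]. Since $a(t-1)\ge\alpha_0/2$, this proves (A.4).

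The values of the nodes born by time $s$ form a diffuse family. This is clear for initial nodes. For the others, apply (A.4) with $p$ the anchor of the epoch containing $t-1$, and use induction over the $n$ epochs. The induction is valid because the anchor of an epoch is initial or was sampled from the leaders of the previous epoch.

*Step 2: linear combinations.* Consider the sums $\sum\lambda_vx_v$ over the nodes of $X(s)$ with $\sum\lambda_v=1$ and $\sum|\lambda_v|\le7$, where only leaders are allowed if $s=1$. We claim that they form a diffuse family.

Suppose not. Then there are a sequence of such sums $\zeta_l$ and numbers $\eta_l\to0$ with $\mathbb P(|\zeta_l|\le\eta_l)$ bounded below. This property survives, with other $\eta_l\to0$, when terms tending to 0 in $L^2$ are removed.

For $s\ge2$, write $\zeta_l$ as a combination of the three leaders of time $s-1$ plus $\sum_i\lambda_iy_{(i,s)}$. By Step 1, $\sum_i\lambda_i^2\to0$. The last sum then tends to 0 in $L^2$ by orthogonality and Proposition 3.1(c), and we remove it.

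In all cases we are left with three leaders whose coefficients are bounded and sum to 1. Order them by birth, pass to a subsequence on which the coefficients converge, and remove the terms whose coefficients tend to 0. At least one term remains. Condition on all other nodes born no later than the youngest remaining leader. That leader is then uniform on $[-1,1]$, or (A.4) applies to it. Either way we have a contradiction.

If $\tau\le t_{\alpha_0}$, this proves the proposition.

*Step 3: the late stage.* Let $\tau>s=t_{\alpha_0}$. Then $W=\lambda(X(s))$ for a random linear functional $\lambda$ independent of $X(s)$. Put $\Gamma=\lambda(\mathbf1)$, where $\mathbf 1$ is the state with all entries 1. By Proposition 3.3(a), $\lambda(\mathbf1-x)>0$ whenever $\|x\|_\infty\le1/7$. Hence $\Gamma>0$, and the coefficients of $\lambda/\Gamma$ have sum 1 and absolute sum at most 7. By Step 2, the variables $W/\Gamma$ form a diffuse family. It remains to show the same for $\Gamma$.

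Start the process from $\mathbf1$ at time $s$ and put $\Gamma_t=w(t)\cdot p(t)$. By (3.4), this is a martingale from $\Gamma_s=1$ to $\Gamma_\tau=\Gamma$. Its increment $\Gamma_{t+1}-\Gamma_t$ is $\sum\mu_vy_v$ over the nodes born at time $t+1$, and these weights sum to at most 1. By Proposition 3.3(a),

$$|y_v|\le3a(t)\|X(t)\|_\infty\le6a(t)\Gamma_t.$$

Use $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, and then Proposition 3.1(a) for the original process. This gives

$$\mathbb E\ln\Gamma\ge-36\sum_t\ \sum_{v\text{ born at }t+1}a(t)^2\mu_v^2\ge-36\cdot243\,\mathbb EW^2\ge-8748B.$$

Since $\mathbb E\max(\ln\Gamma,0)\le\mathbb E\Gamma=1$, we obtain $\mathbb P(\Gamma\le\gamma)\le(8748B+1)/\ln(1/\gamma)$ for $0<\gamma<1$. □

**Proof of Proposition 4.1**

By (3.1), $|x_{ij}(t+1)|\le5\max_k|p_{kj}(t)|+|\bar A|\,|x_{ij}(t)|$. For $v=(i,t)$, let $\Pi_h$ be the product of the last $h$ factors $|\bar A|$ of agent $i$ in coordinate $j$, with $\Pi_0=1$. Put

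$$Q_{vj}=\max_{0\le h<t}\big(\tfrac54\big)^h\Pi_h,\qquad e_j(t)=\big(\tfrac45\big)^{t-1}+7\sum_{s\le t}\big(\tfrac45\big)^{t-s}\max_k|p_{kj}(s)|.$$

Iteration gives $|x_{vj}|\le Q_{vj}e_j(t)$. The leaders at times $t$ and $t-1$ are also bounded by $e_j(t)$ in coordinate $j$. For an $R$-bounded history, the triangle inequality gives

$$\|\mathbf e(t)\|\le(1+35\sqrt3R)\sqrt D\le62R\sqrt D.$$

(a) It suffices to show that $Q_{vj}=1$. Clearly $\Pi_1\le\alpha_0$. For $h\ge2$, $\Pi_h$ is at most the product of $h$ equally spaced numbers from $\alpha_0$ to 2. By concavity, the mean of their logarithms is at most the mean of $\ln x$ over $[\alpha_0,2]$, which is less than $-0.3<\ln\frac45$.

(b) The variables $Q_{vj}$ do not depend on the history and are independent over $j$. They satisfy $\mathbb EQ_{vj}^2\le\sum_h(25/36)^h<4$. By the inequalities of Chebyshev and Hoeffding [15], on an overwhelming event every node has at most $5D/K^2$ coordinates with $Q_{vj}>K$. At most $(62R)^2D/K^2$ coordinates have $e_j(t)>K$. In all other coordinates, $|y_{vj}|\le K^2+K$. □

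**Proof of Proposition 4.2**

Implied constants depend only on $n$ and $R$. The parameter $K\ge1$ is chosen at the end.

*Step 1: an orthogonal expansion.* For $u=(i,t+1)$, write $u^-=(i,t)$. Substituting (3.2) into (3.1) gives

$$y_u=\sum_vc_{vu}y_v,\qquad c_{vu}=\beta_{vu}\cdot\xi_u.$$

Here $\xi_u\in\mathbb R^6$ consists of the variables $\sqrt3A_k/a(t)$ and $3A_k(C_k-1)/a(t)$ used to sample $u$. They are centred and orthonormal, and $\|\xi_u\|\le6$. The vectors $\beta_{vu}\in[-1,1]^6$ are deterministic. They vanish unless $v=u^-$ or $v$ is a leader before $u$ is born. For initial $u$, set $c_{vu}=0$.

By linearity, $G_v=\mu_v+\sum_uc_{vu}G_u$. The terms are orthogonal, because $G_u$ depends only on the parameters of nodes born strictly after $u$. Hence

$$L_v^2=\mu_v^2+\sum_u\|\beta_{vu}\|^2L_u^2.\tag{A.5}$$

*Step 2: truncation.* Let $H=\{v:L_v\ge K^{-10}\}$. By Proposition 3.2,

$$|H|=O(K),\qquad\sum_{v\notin H}L_v=O(K^{-9}).\tag{A.6}$$

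For every node $v$, define $g_v=\mu_v+\sum_{u\in H}c_{vu}g_u$ by recursion backwards in time. The same orthogonality and (A.5) give $\|g_v\|_{L^2}\le L_v$. In $W=\sum\mu_vy_v$, expand $y_u$ for each non-initial $u\in H$, beginning with the youngest. The result is

$$W=Z^\circ+\sum_{v\notin H}g_vy_v,\qquad Z^\circ=\sum_{v\in H\text{ initial}}g_vy_v.\tag{A.7}$$

Since $g_v$ is independent of $y_v$, Proposition 3.1(c) and (A.6) give $\|W-Z^\circ\|_{L^2}=O(K^{-9})$.

*Step 3: the list.* The variables $Z^\circ$ and $g_u$ $(u\in H)$ are polynomials in boundedly many bounded quantities. These quantities are the random numbers of the nodes of $H$, and the numbers $\mu_v,\beta_{vu}$ with $u,v\in H$. Round the latter to a grid, depending only on $K$ and $n$, so fine that each polynomial changes by at most $K^{-10}$ everywhere. Call the results $Z$ and $\tilde g_u$.

They are determined by $H$ and the rounded numbers, for which there are at most $(NT)^r$ choices. Evaluating $Z$ in every coordinate gives the list. Each $Z$ is bounded. It is symmetric because it is linear in the initial values, with coefficients independent of them. Statement (a) holds for large $K$.

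*Step 4: all histories at once.* By the inequalities of Chebyshev and Hoeffding, on an overwhelming event the following holds for every choice in Step 3 and every $u\in H$: at most $2D/K^2$ coordinates satisfy $|\tilde g_{uj}|>K\|\tilde g_u\|_{L^2}$. Assume this event and that of Proposition 4.1(b), and take an observation with $R$-bounded history.

Outside $O(D/K)$ coordinates, every $u\in H$ satisfies

$$|g_{uj}|\le K(L_u+K^{-10})+K^{-10}\le3KL_u.$$

By (A.5), $\mu_v\le L_v$ and $\|\beta_{vu}\|L_u\le L_v$. In these coordinates every $v\notin H$ therefore satisfies

$$|g_{vj}|\le(1+18K|H|)L_v=O(K^2L_v).\tag{A.8}$$

Moreover, $g_v=0$ unless $v$ is a leader at some time or $v=u^-$ with $u\in H$.

A node of the first kind has $\|\mathbf y_v\|\le2R\sqrt D$. Summed over such nodes outside $H$, the vector with coordinates $\sum L_v|y_{vj}|$ has norm $O(K^{-9}\sqrt D)$ by (A.6). So all but $D/K^2$ of its coordinates are $O(K^{-8})$.

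There are $O(K)$ nodes of the second kind outside $H$, each with $L_v<K^{-10}$. By Proposition 4.1(b), their sum $\sum L_v|y_{vj}|$ is $O(K^{-7})$ outside $O(D/K)$ coordinates.

By (A.7) and (A.8), $|W_j-Z_j|=O(K^{-5})$ outside $O(D/K)$ coordinates. Taking $K$ large proves (b). □

**Proof of Corollary 4.3**

Let $B$ bound the coordinates of the list in Proposition 4.2 for $\varepsilon=1$, and put $\varphi(x)=\min(|x|,B)$. Part (a) of that proposition gives $\|\,|W|-\varphi(W)\|_{L^2}\le1$ for every observation of depth at most $n$.

Now use the list for an $\varepsilon\le1$ with $(2B+B^2)\varepsilon<1$. By Hoeffding's inequality, on an overwhelming event every member with $\|\varphi(Z)\|_{L^2}\ge R+2$ satisfies $\sum_j\varphi(Z_j)^2\ge(R+1)^2D$. Assume also the event of part (b).

Suppose that an observation with $R$-bounded history has $\|W\|_{L^2}>R+4$. Then its assigned member has $\|\varphi(Z)\|_{L^2}\ge R+2$, and so

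$$\|\mathbf W\|^2\ge\sum_j\varphi(W_j)^2\ge\big((R+1)^2-2B\varepsilon-B^2\varepsilon\big)D>R^2D.$$

This is impossible, because $\mathbf W$ is a convex combination of leaders. □

**Proof of Theorem 1**

Assume $\varepsilon<1$, and choose constants in the following order.

1. Put $B=(R+4)^2$ and $K=62R/\sqrt\varepsilon$.
2. By Proposition 3.4, choose $\eta\in(0,1)$ so that $\mathbb EW^2\le B$ implies $\mathbb P(|W|\le4\eta)\le\varepsilon$.
3. Choose $\alpha$ by Proposition 3.3(b), applied with $\eta/K$.
4. Choose $n$ with $(n-1)(\alpha/2)^2/2187>B$.

Take the list of Proposition 4.2 with depth $n$ and accuracy $\varepsilon\eta$. For each member put $\sigma_j=\operatorname{sgn}Z_j$, using an independent fair coin if $Z_j=0$. Each $\boldsymbol\sigma$ is then uniform on $\{-1,1\}^D$.

Assume the events of Proposition 4.2(b) and Corollary 4.3. Assume also that every member with $\mathbb P(|Z|\le3\eta)\le2\varepsilon$ has at most $3\varepsilon D$ coordinates with $|Z_j|\le3\eta$. By Hoeffding's inequality, the intersection of these events is overwhelming.

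Fix an $R$-bounded history. Its $n$th epoch cannot start by time $t_\alpha$. Otherwise, by (3.5) and Proposition 3.1(b), an observation at the start of that epoch would have $\mathbb EW^2>B$, contrary to Corollary 4.3.

Fix a leader $\mathbf p_k(t)$ and put $s=\min(t,t_\alpha)$. Apply (3.4) to this leader, and let $\mathbf W$ be the observation $w(s)\cdot\mathbf p(s)$. It has depth less than $n$, so $\mathbb EW^2\le B$. Its assigned member satisfies

$$\mathbb P(|Z|\le3\eta)\le\mathbb P(|W|\le4\eta)+\mathbb P(|W-Z|>\eta)\le2\varepsilon.$$

Hence $\sigma_jW_j\ge2\eta$ outside $4\varepsilon D$ coordinates.

If $t\le t_\alpha$, then $\mathbf W=\mathbf p_k(t)$. Otherwise, Proposition 4.1(a) gives $\|X_j(s)\|_\infty\le K$ outside $\varepsilon D$ further coordinates. In all remaining coordinates, Proposition 3.3(b) gives $\sigma_jp_{kj}(t)>0$. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. □

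**Proof of Theorem 2**

Apply Theorem 1 with $\varepsilon/2$. By Hoeffding's inequality, on an overwhelming event every $\boldsymbol\sigma$ in the list satisfies

$$\Big|\#\{j:\sigma_jz_j>0\}-\tfrac12\#\{j:z_j\ne0\}\Big|\le\frac{\varepsilon D}2,\qquad\sum_{j:\,\sigma_jz_j<0}z_j^2\ge\frac{\|\mathbf z\|^2}2-\frac{\varepsilon D}2.$$

The history of the run is $R$-bounded, so each leader has the signs of some $\boldsymbol\sigma$ outside $\varepsilon D/2$ coordinates. If $p_jz_j<0$, then $(p_j-z_j)^2\ge z_j^2$. Since $z_j^2\le1$, both inequalities of (4.2) follow. The exceptional probability is at most $(NT)^re^{-D/r}$ for some $r$. With $c=1/(r(r+1))$ and $NT\le e^{cD}$, this is at most $e^{-cD}$. □

**Proof of Theorem 3**

By (4.3), $\|\mathbf x\|^2\le f(\mathbf x)\le\kappa\|\mathbf x\|^2$, so $f$ is $\sqrt\kappa$-confining. Put $c_0=1/22$, $\alpha=c_0/(432\kappa\sqrt D)$ and

$$F(t)=\sum_kf(\mathbf p_k(t)),\qquad\Phi(t)=\max\Big(F(t),\ \tfrac1{16}\max_i\|\mathbf x_i(t)\|^2\Big).$$

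If $\alpha T<8$, then (4.4) follows from $f(\mathbf p_1)\le\kappa D$ when $c_1$ is large. So let $\alpha T\ge8$. By Proposition 4.1(a), $\Phi(t_\alpha)=O(\kappa D)$.

Fix $t_\alpha\le t<T$, condition on the past, and write $a=a(t)$ and $\Phi=\Phi(t)$. Every new innovation has $\|\mathbf y\|\le6a\sqrt\Phi$, so $\Phi(t+1)\le\max(F(t+1),\Phi/4)$. The function $F$ is non-increasing under both rules. If $F(t)\le\Phi/2$, then $\Phi(t+1)\le\Phi/2$. Otherwise $\ell=f(\mathbf p_3(t))>\Phi/6$, and we consider the first new agent $\mathbf x=\mathbf m+\mathbf y$.

*The agent is accepted with constant probability.* The variable $S=\nabla f(\mathbf m)\cdot\mathbf y$ is a sum of independent symmetric terms. Each is a product of two independent uniform or constant factors, one of them centred, so its fourth moment is at most $\frac95\cdot3<6$ times its squared variance. Hence $\mathbb ES^4\le6(\mathbb ES^2)^2$. By (3.3), the Cauchy–Schwarz inequality and convexity,

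$$\mathbb ES^2\ge\frac{a^2}{27}\sum_j\big(m_j\,\partial_jf(\mathbf m)\big)^2\ge\frac{a^2(\nabla f(\mathbf m)\cdot\mathbf m)^2}{27D}\ge\frac{a^2f(\mathbf m)^2}{27D}.$$

The Paley–Zygmund inequality and symmetry give $\mathbb P\big(S\le-\frac12\sqrt{\mathbb ES^2}\big)\ge\frac3{64}>c_0$. On this event, since $f(\mathbf m)\le\ell$,

$$f(\mathbf x)\le\big(1-c_0a/\sqrt D+216\kappa a^2\big)\ell<\ell.$$

*The improvement is not too small.* Choose $j$ with $p_{3j}^2\ge\ell/(\kappa D)$. Except with probability $c_0/4$, we have $|C_{3j}p_{3j}-x_{1j}(t)|\ge c_0|p_{3j}|/4$. Given all parameters other than $A_{3j}$, the $j$th coordinate of $\mathbf x$ is then uniform on an interval of length at least $h=ac_0|p_{3j}|/6$.

By the lower bound in (4.3), the part of a line on which $f$ lies in a given interval of length $\delta$ has measure at most $2\sqrt\delta$. Take $\sqrt\delta=c_0h/24$. The conditional probability that $f(\mathbf x)$ lies within $\delta$ below one of the three leader values is then at most $c_0/4$.

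Thus, with probability at least $c_0/2$, the function $F$ decreases by at least $\delta$ under either rule. Since $\delta$ is at least a constant multiple of $a^2\Phi/(\kappa D)$, there is an absolute constant $c_3>0$ such that, in all cases,

$$\mathbb E[\Phi(t+1)\mid\text{past}]\le\Big(1-\frac{c_3\,a(t)^2}{\kappa D}\Big)\Phi(t).$$

Finally, $T-t_\alpha\ge\alpha T/4$, so $\sum_{t=t_\alpha}^{T-1}a(t)^2\ge\alpha^3T/48$. Iterating the last inequality and using $f(\mathbf p_1(T))\le\Phi(T)$ gives (4.4). □
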